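# FORWARD-BACKWARD SPLITTING FOR COMPRESSED SENSING: RIGIDITY OF THE UNDERLYING BANACH SPACE

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask in which norms on $\mathbb R^N$ the two operators of the LASSO problem are accretive, as forward-backward splitting in Banach spaces requires. Let the sensing matrix be an $M\times N$ Gaussian matrix with $\log N\le M\le N$, or a Gaussian matrix with normalized columns and $2\le M\le N$. We prove that, with probability tending to one as $N\to\infty$, every such norm is, after scaling, equivalent to the Euclidean norm with an absolute constant. This fails for $M=1$. For an arbitrary matrix with columns of equal nonzero length, every such norm that is invariant under sign changes is within a factor $36\sqrt M$ of a weighted Euclidean norm. The order $\sqrt M$ is optimal.

*Keywords*: forward-backward splitting; accretive operator; compressed sensing; contractive projection; Banach space

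*MSC 2020*: 47H06, 46B07, 47J25, 94A12

## 1. Introduction

Let $C$ be a real $M\times N$ matrix, $y\in\mathbb R^M$ and $\lambda>0$, and write $|\cdot|$ for the Euclidean norm. The LASSO problem is
$$\min_{x\in\mathbb R^N}\ \tfrac12|Cx-y|^2+\lambda\|x\|_1. \tag{1.1}$$
Its solutions are the zeros of $A+B$, where $Ax=C^t(Cx-y)$ and $B=\lambda\,\partial\|\cdot\|_1$. For this pair, the forward-backward method
$$x_{n+1}=T_rx_n,\qquad T_r=(I+rB)^{-1}(I-rA), \tag{1.2}$$
is iterative soft thresholding [5].

López et al. [12] developed (1.2) for accretive operators in uniformly convex and $q$-uniformly smooth Banach spaces. Cholamjiak and Shehu [4] added an inertial step and applied their method to (1.1) with a Gaussian matrix. Their theorem concerns Banach spaces, but in that application its hypotheses are checked in the Euclidean norm. More recently, Davydov et al. [6] studied splitting in weighted $\ell_1$ and $\ell_\infty$ norms and derived robustness estimates in the maximum norm. This leads to the following question.

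*In which norms on $\mathbb R^N$ are the operators $A$ and $B$ of (1.1) both accretive?*

We call such norms *admissible*. In finite dimensions the norm has no effect on whether the iterates converge, but it decides which dimension-free stability estimates the theory can give. Each operator alone is accretive in many norms far from the Euclidean one: $B$ in every $\ell_p$ norm, and $A$ in every $\ell_p$ norm taken in an eigenbasis of $C^tC$.

The closest earlier work concerns contractive projections, since admissibility makes the orthogonal projection onto $\ker C$ contractive. By Kakutani's theorem [9], a space of dimension at least three is Hilbertian if all its subspaces are ranges of contractive projections. By Ando's theorem [1], such a range in $\ell_p^N$, $1<p<\infty$, $p\ne2$, is spanned by disjointly supported vectors. This excludes the $\ell_p$ norm itself for a generic $C$ with $2\le M\le N-2$, but says nothing about norms equivalent to it. Kalton and Randrianantoanina [10] used accretive operators of finite rank to study isometries of function spaces. Randrianantoanina [14] showed that separable nonatomic rearrangement-invariant spaces not isometric to $L_2$ have no proper 1-complemented subspaces of finite codimension. Results for Orlicz and Lorentz sequence spaces are surveyed in [15]. These theorems allow oblique projections, but they are qualitative and need many projections or a special class of spaces. We know of no earlier dimension-free bound for arbitrary admissible norms.

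**Contribution.** We prove the following.

- ▷ For Gaussian matrices with $\log N\le M\le N$, or with normalized columns and $2\le M\le N$, with high probability *every* admissible norm is a multiple of the Euclidean norm up to an absolute constant (Theorem 4.1). No symmetry or smoothness is assumed. On $\max\{1,\lfloor M/50\rfloor\}$-sparse vectors the constant tends to $1$ as $M/N\to0$.
- ▷ For every matrix with columns of equal nonzero length, each admissible norm invariant under sign changes is within $36\sqrt M$ of a weighted Euclidean norm, however large $N$ is (Theorem 3.2).
- ▷ For the Gaussian matrices above and $r\le1/(2|C|^2)$, products of derivatives of $T_r$ reach norm of order $N^{|1/2-1/p|}$ on $\ell_p^N$, which is the largest order possible (Theorem 4.2).

The main proof moves a sparse vector to an arbitrary profile along a path on which no admissible norm increases and little Euclidean length is lost. Nearly lossless transport by projections also underlies the construction of Kopecká and Müller [11]. There the subspaces are designed for the purpose, whereas here they are prescribed by $C$.

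## 2. Preliminaries

We use the following notation.

- ▷ $c_1,\dots,c_N$ are the columns of $C$, and $|\cdot|$ also denotes the spectral norm.
- ▷ For $S\subset\{1,\dots,N\}$, $\mathbb R^S$ is the space of vectors supported in $S$, $P_S$ is the coordinate projection onto it, and $G_S=\sum_{i\in S}c_ic_i^t$.
- ▷ $\delta=M/N$ and $k=\max\{1,\lfloor M/50\rfloor\}$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.
- ▷ The two *halves* are $\{1,\dots,\lfloor N/2\rfloor\}$ and its complement.

Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with dual norm $\|\cdot\|_*$. An operator $B$ is *accretive* if $\|x-x'\|\le\|x-x'+r(u-u')\|$ for all $u\in Bx$, $u'\in Bx'$ and $r>0$. A *contraction* is a linear map of norm at most $1$. The norm is *absolute* if it is invariant under sign changes of coordinates, and *smooth* if its square is $C^1$. In the smooth case $J=\nabla\frac12\|\cdot\|^2$ is the duality map, so $\langle x,Jx\rangle=\|x\|^2$ and $\|Jx\|_*=\|x\|$.

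**Lemma 2.1.** *A norm is admissible if and only if all $P_S$ and all $(I+rC^tC)^{-1}$, $r>0$, are contractions. In that case the dual norm is admissible, $\|e_1\|\,\|e_1\|_*=1$, and*
$$|z_i|\le|x_i|\ \text{ for all } i\quad\Longrightarrow\quad\|z\|\le2\|x\|. \tag{2.1}$$

Proof. Accretivity means that the resolvents are nonexpansive. The resolvent of $A$ is affine with linear part $(I+rC^tC)^{-1}$. The resolvent of $B$ is soft thresholding. It is continuous and piecewise affine, and its linear parts are the $P_S$, each occurring on an open set. This proves the equivalence.

All these matrices are symmetric, so the dual norm is admissible. Contractivity of $P_{\{1\}}$ gives $\|e_1\|_*=1/\|e_1\|$. A diagonal matrix with entries in $[-1,1]$ is a difference of two convex combinations of the $P_S$, which gives (2.1). □

**Lemma 2.2.** *Every admissible norm is a pointwise limit of smooth admissible norms. These can be chosen absolute if the given norm is absolute.*

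Proof. Use the Moreau regularization
$$\|x\|_\varepsilon^2=\min_z\big\{\|z\|^2+\varepsilon^{-1}|x-z|^2\big\}+\varepsilon|x|^2.$$
It defines smooth norms that converge to $\|\cdot\|$ as $\varepsilon\to0$. A common contraction of $\|\cdot\|$ and $|\cdot|$ is a contraction of $\|\cdot\|_\varepsilon$. Now apply Lemma 2.1. □

Remark 2.1. The norm $\|\cdot\|_\varepsilon$ is uniformly convex and 2-uniformly smooth. The minimum in its definition is itself the square of a smooth admissible norm, so $\langle C^tCx,J_\varepsilon x\rangle\ge\varepsilon|Cx|^2$. Hence $A$ is inverse strongly accretive of order 2. Thus the admissible norms are exactly the norms that are limits of norms satisfying Assumption 3.1 of [4] for (1.1).

**Lemma 2.3.** *Let the norm be smooth and admissible, and let $x\in\mathbb R^S$. Then $Jx\in\mathbb R^S$ and*
$$\langle Cx,(tI+G_S)^{-1}CJx\rangle\ge0\qquad\text{for all }t>0. \tag{2.2}$$

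Proof. Since $P_S$ is a contraction, $x$ minimizes the norm on $x+\ker P_S$. Hence $Jx\in\mathbb R^S$.

Put $L=P_SC^tCP_S$ and $z=t(tI+L)^{-1}x\in\mathbb R^S$. Accretivity of $C^tC$ gives
$$t\langle x-z,Jz\rangle=\langle C^tCz,Jz\rangle\ge0,$$
so $\|z\|\le\|x\|$. Therefore $\langle x-z,Jx\rangle\ge0$. This is (2.2), because $x-z=P_SC^t(tI+G_S)^{-1}Cx$. □

**Lemma 2.4** ([2]). *A real polynomial $q$ of degree at most 2 in independent random signs satisfies $\|q\|_{L_4}\le3\|q\|_{L_2}$. By Hölder's inequality, $\|q\|_{L_2}\le9\|q\|_{L_1}$.*

**Lemma 2.5.**

(i) ([16], Theorem 5.39) *Let $\hat c_1,\dots,\hat c_s$ be independent and uniform on the sphere of radius $\sqrt M$ in $\mathbb R^M$. With probability at least $1-2e^{-ct^2}$, all unit vectors $\xi$ satisfy*
$$\Big|\Big(\sum_i\langle\hat c_i,\xi\rangle^2\Big)^{1/2}-\sqrt s\Big|\le K\sqrt M+t.$$
*Here $c,K>0$ are absolute constants.*

(ii) ([7], Theorem 12.5) *Suppose a class of sets has at most $\Pi$ traces on any $N$ points. Then the empirical measure of $N$ independent, identically distributed samples is within $\varepsilon$ of their law on the whole class, with probability at least $1-8\Pi e^{-N\varepsilon^2/32}$.*

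(iii) ([3]; see [8], Proposition A.3) *If $2\le k\le M/2$ and $0<\varepsilon\le1/(2e)$, the smallest singular value of an $M\times k$ standard Gaussian matrix is at most $\varepsilon\sqrt M$ with probability at most $(2e\varepsilon)^{M/2}$.*

## 3. Admissible norms

We first state deterministic conditions on $C$. They involve a parameter $\kappa\ge1$ and become weaker as $\kappa$ grows. Multiplying $C$ by a nonzero scalar does not affect admissibility, so we scale the columns to have length about $\sqrt M$.

**Assumption 3.1.** We have $2\le M\le N$, and:

(a) $\sqrt M/\kappa\le|c_i|\le\kappa\sqrt M$ for all $i$;

(b) $|G_S|\le\kappa s\log(eN/s)$ for all integers $s\in[M,N]$ and all $S$ with $\#S\le s$;

(c) for each $j$, at most $N/12$ indices $i$ satisfy $|\langle c_i,c_j\rangle|<\sqrt M/\kappa$.

**Assumption 3.2.** If $\delta\le1/\kappa$, then also:

(i) for all orthonormal $u,v\in\mathbb R^M$ and all $\tau\in[\delta^{1/3},1]$, at least $\tau N/\kappa$ indices $i$ satisfy both $|\langle c_i,u\rangle|\le\tau$ and $|\langle c_i,v\rangle|\ge1/\kappa$;

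(ii) for each integer $s\in[\kappa M,N/4]$, each half contains a set $F$ with $\#F=s$ and $(s/\kappa)I\preceq G_F\preceq\kappa sI$;

(iii) $|Cx|\ge\delta^{1/10}\sqrt M\,|x|/\kappa$ for every $k$-sparse $x$.

**3.1. Rigidity analysis.** Assumptions 3.1 and 3.2 hold throughout this subsection. In the four lemmas, $\|\cdot\|$ is a smooth admissible norm with $\|e_1\|=1$. The letter $K$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

Our first estimate suffices when $\delta$ is bounded away from zero.

**Lemma 3.1.** *For all $x$, we have $K^{-1}\delta^2|x|\le\|x\|\le K\delta^{-2}|x|$.*

Proof. Put $G=C^tC$, $t=10\kappa^3N^{3/2}M^{-1/2}$ and $H=t\big(I-(I+G/t)^{-1}\big)$. The operator norm of $H$ is at most $2t$ for both $\|\cdot\|$ and $\|\cdot\|_*$. By (b), $|H-G|\le|G|^2/t\le\kappa^2N^2/t$.

For $|x|=1$ define $\tilde x_i=(\sum_jH_{ij}^2x_j^2)^{1/2}$. Let $D$ be a diagonal matrix of independent random signs. Khintchine's inequality gives $\tilde x_i\le\sqrt2\,\mathbb E|(HDx)_i|$. By (2.1) and convexity,
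$$\|\tilde x\|\le Kt\|x\|,\qquad\|\tilde x\|_*\le Kt\|x\|_*. \tag{3.1}$$

Let $w_i$ be the sum of $x_j^2$ over those $j$ with $|G_{ij}|<\sqrt M/\kappa$. By (c), $\sum_iw_i\le N/12$. Hence $w_i\le1/2$, and so $\sum_jG_{ij}^2x_j^2\ge M/(2\kappa^2)$, for all but at most $N/6$ indices.

Also $\sum_{i,j}(H-G)_{ij}^2x_j^2\le\kappa^4N^4/t^2$. Hence $\sum_j(H-G)_{ij}^2x_j^2\le M/(16\kappa^2)$ for all but at most $N/6$ indices. It follows that $\tilde x_i\ge\sqrt M/(3\kappa)$ for at least $2N/3$ indices.

For any two Euclidean unit vectors $x,z$, we therefore have $\langle\tilde x,\tilde z\rangle\ge NM/(27\kappa^2)$. With (3.1) this gives $\|x\|\,\|z\|_*\ge\delta^2/K$. Taking $z=e_1$ yields the lower bound. Taking $x=e_1$ yields the same lower bound for the dual norm, and hence the upper bound. □

The next lemma shows that $Cx$ and $CJx$ are almost parallel when $x$ has small support. The columns outside the support impose this constraint.

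**Lemma 3.2.** *Let $\delta\le1/\kappa$, let $s\in[M,N]$ be an integer, and let $x$ be $s$-sparse. If $Cx$ and $CJx$ are nonzero, then*
$$\Big|\frac{Cx}{|Cx|}-\frac{CJx}{|CJx|}\Big|\le\eta(s):=K(s/N)^{1/6}. \tag{3.2}$$
*Consequently, for every $s$-sparse $x$ and every $\nu\in\mathbb R^M$,*
$$\langle Cx,\nu\rangle+\eta(s)|Cx|\,|\nu|<0\quad\Longrightarrow\quad\langle CJx,\nu\rangle\le0. \tag{3.3}$$

Proof. By (2.2), the two unit vectors in (3.2) are not opposite. If they differ, write them as $\alpha v+\beta u$ and $\alpha v-\beta u$, with $u,v$ orthonormal, $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. Let $S$ be the support of $x$, and put
$$\tau=(s/N)^{1/3},\qquad U=\{i:|\langle c_i,u\rangle|\le\tau\},\qquad\Gamma=\tau^2NI+G_{S\cup U}.$$
Lemma 2.3, applied with the set $S\cup U$, gives
$$\alpha^2\langle v,\Gamma^{-1}v\rangle\ge\beta^2\langle u,\Gamma^{-1}u\rangle\ge\beta^2/\langle u,\Gamma u\rangle. \tag{3.4}$$
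By (b), $\langle u,\Gamma u\rangle\le2\tau^2N+\kappa\tau^3N\log(e/\tau^3)\le K\tau^2N$.

Write an arbitrary $\xi\in\mathbb R^M$ as $\xi'+au$ with $\xi'\perp u$. By (i),
$$\frac{\tau N}{\kappa^3}|\xi'|^2\le\sum_{i\in U}\langle c_i,\xi'\rangle^2\le2\langle\xi,G_U\xi\rangle+2\tau^2Na^2\le2\langle\xi,\Gamma\xi\rangle.$$
Since $|\langle\xi,v\rangle|\le|\xi'|$, the choice $\xi=\Gamma^{-1}v$ gives $\langle v,\Gamma^{-1}v\rangle\le2\kappa^3/(\tau N)$. Thus (3.4) yields $\beta^2\le K\tau$. This proves (3.2), and (3.3) follows. □

**Lemma 3.3.** *There is $\delta_1\in(0,1/\kappa]$, depending only on $\kappa$, such that for $\delta\le\delta_1$ every $k$-sparse $x$ satisfies $\big|\|x\|-|x|\big|\le K\delta^{1/20}|x|$.*

Proof. Let $\#S\le M$, and suppose that the singular values of $C|_{\mathbb R^S}$ lie in $[\sigma,\sigma']$ with $\sigma>0$. Put $\omega=\eta(M)\sigma'/\sigma$, and suppose that $\omega\le1/2$.

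For a Euclidean unit vector $x\in\mathbb R^S$, (3.2) shows that $Jx$ is a positive multiple of $x+h$, where $h\in\mathbb R^S$ and $|h|\le\omega$. The gradient of $\log\|\cdot\|$ at $x$ is then $(x+h)/\langle x+h,x\rangle$. Its component orthogonal to $x$ has length at most $2\omega$. Integrating along great circles, we obtain
$$\big|\log\|x\|-\log\|x'\|\big|\le2\pi\omega\qquad(x,x'\in\mathbb R^S,\ |x|=|x'|=1). \tag{3.5}$$

If $\#S\le k$, then (b) and (iii) give $\omega\le K\delta^{1/15}\sqrt{\log(e/\delta)}\le K\delta^{1/20}$. So it remains to compare each $\|e_i\|$ with $\|e_1\|$.

If the lines $\mathbb Rc_i$ and $\mathbb Rc_j$ make an angle of at least $\pi/6$, then (a) gives $\sigma'/\sigma\le K$ for $S=\{i,j\}$. In that case (3.5) applies with $\omega\le K\delta^{1/6}$. By (i), some $j$ satisfies $|\langle c_j,c_1\rangle|\le\delta^{1/3}|c_1|$. For small $\delta$, the lines $\mathbb Rc_j$ and $\mathbb Rc_1$ then make an angle of at least $\pi/3$. Every line $\mathbb Rc_i$ makes an angle of at least $\pi/6$ with one of these two. Hence $\big|\log\|e_i\|\big|\le K\delta^{1/6}$ for all $i$. □

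We now pass from sparse vectors to vectors with many different scales. Applying a constant-factor estimate at each scale would give a bound that grows with $N/M$. We use instead a single path whose losses are summable over the scales.

**Lemma 3.4.** *There are $\theta\in(0,1/8]$ and $\delta_0\in(0,\delta_1]$, depending only on $\kappa$, with the following property. Let $\delta\le\delta_0$, put $a_j=2^j\lceil\kappa M/\theta\rceil$, and let $m\ge0$ be the largest index with $a_m\le\theta N$. If $\Lambda_0,\dots,\Lambda_m$ are disjoint subsets of one half and $\sum_l\#\Lambda_l/a_l\le\theta$, then*
$$z=\sum_{l=0}^ma_l^{-1/2}\mathbf 1_{\Lambda_l}\qquad\text{satisfies}\qquad\|z\|\le K.$$

Proof. We shall choose $\theta$ below and put $\delta_0=\min\{\delta_1,\theta^2/(2\kappa)\}$, so that $a_0\le\theta N$. The constants in Steps 1 and 2 do not depend on $\theta$.

By (ii), the other half contains sets $F_j'$, $0\le j\le m+1$, with $\#F_j'=a_j$ and $(a_j/\kappa)I\preceq G_{F_j'}\preceq\kappa a_jI$. The nested sets $F_j=F_0'\cup\dots\cup F_j'$ satisfy
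$$\#F_j\le2a_j,\qquad(a_j/\kappa)I\preceq G_{F_j}\preceq2\kappa a_jI. \tag{3.6}$$

Let $(u,v)$ be a uniformly distributed orthonormal pair in $\mathbb R^M$, and put
$$Z_l=a_l^{-1}\sum_{i\in\Lambda_l}\big(\langle c_i,u\rangle^2+\langle c_i,v\rangle^2\big).$$
By (a), $\mathbb E\sum_lZ_l\le2\kappa^2\theta$. So the event $\Omega=\{\sum_lZ_l\le\sqrt\theta\}$ has probability at least $1-2\kappa^2\sqrt\theta$. Fix $(u,v)\in\Omega$.

*Step 1: the path.* Put $w(t)=u\cos t+v\sin t$ and $t_j=2\pi j$. We call $[t_j,t_{j+1})$ *stage $j$*, for $0\le j\le m$.

The indices in $F_0$ are active from time $0$. Each $i\in F_{j+1}\setminus F_j$ becomes active at a time in $[t_j,t_j+\pi]$ at which $\langle c_i,w(t)\rangle=0$, and it stays active afterwards. Let $F(t)$ be the set of active indices, and put
$$\sigma(t)=\Big(\sum_{i\in F(t)}\langle c_i,w(t)\rangle^2\Big)^{1/2}.$$
This function is continuous and piecewise smooth. In stage $j$ we have $F_j\subset F(t)\subset F_{j+1}$, so (3.6) gives
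$$\sqrt{a_j/\kappa}\le\sigma\le2\sqrt{\kappa a_j},\qquad|\sigma'|\le2\sqrt{\kappa a_j}.$$

Let $\gamma_0,\dots,\gamma_m>0$ be any numbers with $2\pi\sum_j\gamma_j\le1$. Define a continuous function $h$ by $h(0)=1$ and $h'=-\gamma_jh$ in stage $j$. Then $e^{-1}\le h\le1$. The spiral $\mu=hw/\sigma$ lies in $\operatorname{span}\{u,v\}$, and in stage $j$
$$|\mu|+|\mu'|\le Ka_j^{-1/2}. \tag{3.7}$$

Define $x(t)\in\mathbb R^N$ by
$$x_i(t)=\begin{cases}\langle c_i,\mu(t)\rangle,&i\in F(t),\\ \langle c_i,\mu(t)-\mu(t_l)\rangle,&i\in\Lambda_l,\ t\ge t_l,\\ 0,&\text{otherwise.}\end{cases}$$
Each new coordinate starts from zero, so $x(\cdot)$ is continuous and piecewise smooth. In stage $j$ it is supported in $S(t)=F(t)\cup\Lambda_0\cup\dots\cup\Lambda_j$, and $\#S(t)\le5a_j\le N$. Except at finitely many times, $x'=P_{S(t)}C^t\mu'$.

*Step 2: the norm does not increase.* Consider stage $j$. By construction, $\sum_{i\in F(t)}x_i^2=h^2$. For $l\le j$, (3.7) gives
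$$\sum_{i\in\Lambda_l}x_i^2\le KZ_l,\qquad\sum_{i\in\Lambda_l}(x_i')^2\le K2^{l-j}Z_l.$$
Hence $|x|\le K$ and
$$\langle Cx,\mu'\rangle=\langle x,x'\rangle\le-\gamma_jh^2+K\sum_{l\le j}2^{(l-j)/2}Z_l.$$
By (b), $|Cx|\le K\sqrt{a_j\log(eN/a_j)}$. With (3.7) this gives
$$\eta(5a_j)|Cx|\,|\mu'|\le K(a_j/N)^{1/6}\sqrt{\log(eN/a_j)}\le K(a_j/N)^{1/8}.$$
Thus there is $K_0$, depending only on $\kappa$, such that
$$\langle Cx,\mu'\rangle+\eta(5a_j)|Cx|\,|\mu'|\le-e^{-2}\gamma_j+K_0g_j, \tag{3.8}$$
where
$$g_j=(a_j/N)^{1/8}+\sum_{l\le j}2^{(l-j)/2}Z_l.$$

Summing the geometric series gives $\sum_jg_j\le K\theta^{1/8}$. For $\theta$ small enough, the choice $\gamma_j=2e^2K_0g_j$ therefore satisfies $2\pi\sum_j\gamma_j\le1$, and it makes (3.8) negative. Since $Jx\in\mathbb R^{S(t)}$, implication (3.3) yields
$$\frac{d}{dt}\,\tfrac12\|x\|^2=\langle Jx,x'\rangle=\langle CJx,\mu'\rangle\le0. \tag{3.9}$$

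*Step 3: the endpoints.* We have $\mathbb E\langle c_i,u\rangle^2\le\kappa^2$ and $\mathbb E|\langle c_i,u\rangle|\ge\sqrt{2/\pi}\,|c_i|/\sqrt M\ge1/(2\kappa)$. By the Cauchy–Schwarz inequality, we can fix $\theta$ so small that, in addition to the requirement in Step 2,
$$\mathbb E\big[\mathbf 1_\Omega|\langle c_i,u\rangle|\big]\ge1/(4\kappa)\qquad\text{for all }i. \tag{3.10}$$

The vector $x(0)$ has Euclidean length $1$ and is supported in $F_0$. Since $k\ge M/100$, it splits into at most $K$ disjoint $k$-sparse pieces. Lemma 3.3 gives $\|x(0)\|\le K$.

At $t^*=t_m+\pi$ we have $w(t^*)=-u$, while $w(t_l)=u$. For $i\in\Lambda_l$ it follows that
$$|x_i(t^*)|=|\langle c_i,u\rangle|\Big(\frac{h(t^*)}{\sigma(t^*)}+\frac{h(t_l)}{\sigma(t_l)}\Big)\ge K^{-1}z_i|\langle c_i,u\rangle|.$$
By (2.1) and (3.9), the vector $(z_i|\langle c_i,u\rangle|)_i$ has norm at most $K$ for every $(u,v)\in\Omega$. Integrating over $\Omega$ and using (3.10) and (2.1), we obtain $\|z\|\le K$. □

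**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is $K$, depending only on $\kappa$, such that every admissible norm with $\|e_1\|=1$ satisfies*
$$K^{-1}|x|\le\|x\|\le K|x|\qquad\text{for all }x\in\mathbb R^N, \tag{3.11}$$
$$\big|\|x\|-|x|\big|\le K(M/N)^{1/20}|x|\qquad\text{for all }k\text{-sparse }x. \tag{3.12}$$

Proof. It suffices to prove (3.12) and the upper bound in (3.11). Indeed, applying that bound to the dual norm gives $|x|^2\le\|x\|\,\|x\|_*\le K\|x\|\,|x|$. By Lemma 2.2 we may assume that the norm is smooth.

*Case 1*: $\delta>\delta_0$. Both assertions follow from Lemma 3.1.

*Case 2*: $\delta\le\delta_0$. Lemma 3.3 gives (3.12). Let $|x|=1$. At most $a_0$ entries of $x$ exceed $a_0^{-1/2}$ in modulus. As in Step 3 above, they form a vector of norm at most $K$.

To each remaining index $i$ assign the largest $l\le m$ with $|x_i|\le a_l^{-1/2}$, and give $i$ the weight $1/a_l$. This weight is less than $2x_i^2$ if $l<m$, and at most $2/(\theta N)$ if $l=m$. So the total weight is at most $2+2/\theta$, while each single weight is at most $1/a_0\le\theta$.

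The remaining indices can therefore be split into at most $K$ groups, each contained in one half and of weight at most $\theta$. On each group, $x$ is dominated coordinatewise by a vector $z$ as in Lemma 3.4. By (2.1) and the triangle inequality, $\|x\|\le K$. □

**3.2. Absolute norms.** For absolute norms, a bound independent of $N$ holds without Assumptions 3.1 and 3.2.

**Theorem 3.2.** *Let $C$ be any $M\times N$ matrix whose columns have the same nonzero length. For every absolute admissible norm there are weights $w_i>0$ such that*
$$\Big(\sum_iw_ix_i^2\Big)^{1/2}\le\|x\|\le36\sqrt M\,\Big(\sum_iw_ix_i^2\Big)^{1/2}\qquad\text{for all }x.$$

Proof. Scale $C$ so that $G=C^tC$ has unit diagonal. By Lemma 2.2 and compactness of the possible weights, it suffices to treat a smooth norm and to allow an arbitrarily small increase of the constant.

Let $p\ge0$ with $\|p\|=1$, and put $p^*=Jp$. Since the norm is absolute, $p^*\ge0$ and $J(Dp)=Dp^*$ for every diagonal sign matrix $D$. Accretivity gives
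$$q(\varepsilon):=\sum_{i,j}\varepsilon_i\varepsilon_jG_{ij}p_ip_j^*\ge0\qquad(\varepsilon\in\{-1,1\}^N).$$
The mean of $q$ is $\langle p,p^*\rangle=1$. By Lemma 2.4,
$$\sum_{i,j}G_{ij}^2(p_ip_j^*)^2\le1+\sum_{i<j}G_{ij}^2(p_ip_j^*+p_jp_i^*)^2=\mathbb Eq^2\le81. \tag{3.13}$$

We extend this to all $x,f\ge0$ with $\|x\|\le1$ and $\|f\|_*\le1$, by an argument in the spirit of Lozanovskii's factorization [13]. Identify the nonnegative unit vectors $p$ with a simplex by radial projection, and consider the closed sets
$$W_i=\{p:\ x_i\le2p_i,\ f_i\le2p_i^*\}.$$
For every $p$,
$$\sum_i(x_ip_i^*+f_ip_i)\le2=2\sum_ip_ip_i^*.$$
Hence some $i$ with $p_ip_i^*>0$ satisfies $x_i/p_i+f_i/p_i^*\le2$. So $p\in W_i$ for an index $i$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma now gives a point of $\bigcap_iW_i$. By (3.13),
$$\sum_{i,j}G_{ij}^2x_i^2f_j^2\le16\cdot81=36^2. \tag{3.14}$$

Let $\mathcal A$ and $\mathcal B$ be the convex hulls of $\{(x_i^2)_i:\|x\|\le1\}$ and $\{(f_i^2)_i:\|f\|_*\le1\}$. For $a\in\mathcal A$ and $b\in\mathcal B$, the matrix $(\sqrt{a_i}\,G_{ij}\sqrt{b_j})$ has rank at most $M$. By (3.14), its Hilbert–Schmidt norm is at most $36$. Its trace therefore satisfies $\sum_i\sqrt{a_ib_i}\le36\sqrt M$.

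The function $\sum_i(a_iw_i+b_i/w_i)$ is linear in $(a,b)$ and convex in $w$. By the minimax theorem,
$$\inf_{w>0}\ \max_{a\in\mathcal A,\,b\in\mathcal B}\sum_i(a_iw_i+b_i/w_i)=2\max_{a,b}\sum_i\sqrt{a_ib_i}\le72\sqrt M.$$
Put $\alpha^2=\max_a\sum_ia_iw_i$ and $\beta^2=\max_b\sum_ib_i/w_i$. For a nearly optimal $w$, the product $\alpha\beta$ exceeds $36\sqrt M$ by an arbitrarily small amount at most. Moreover,
$$\alpha^{-1}\Big(\sum_iw_ix_i^2\Big)^{1/2}\le\|x\|\le\beta\Big(\sum_iw_ix_i^2\Big)^{1/2}.$$
Rescaling $w$ completes the proof. □

## 4. Applications

**4.1. Gaussian measurements.** We now verify the assumptions for the random matrices used in [4].

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^M$. Suppose that either*

(I) *$2\le M\le N$ and $c_i=\sqrt M\,g_i/|g_i|$, or*

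(II) *$\max\{2,\log N\}\le M\le N$ and $c_i=g_i$.*

*Then, with probability at least $1-KN^{-1/50}$, inequalities (3.11) and (3.12) hold simultaneously for all admissible norms with $\|e_1\|=1$.*

Proof. In this proof $c,K>0$ denote absolute constants. Put $\hat c_i=\sqrt M\,g_i/|g_i|$ and write $c_i=\rho_i\hat c_i$. Chernoff's bounds give an absolute $L\ge1$ such that $|g_i|/\sqrt M\notin[1/L,L]$ has probability at most $2e^{-2M}$. In both cases, therefore, all $\rho_i$ lie in $[1/L,L]$ with probability at least $1-2/N$.

We verify Assumptions 3.1 and 3.2 for all such $\rho_i$ at once, with a large absolute $\kappa$. Condition (a) is clear. For (b), (c), (ii) and (iii) it suffices to treat the $\hat c_i$ and then enlarge $\kappa$. We repeatedly use
$$(eN/s)^s\ge eN\qquad(1\le s\le N). \tag{4.1}$$

*Condition* (b). Apply Lemma 2.5(i) with $t^2=Ks\log(eN/s)$ to each of the at most $(eN/s)^s$ sets of size $s$. For large $K$, the failure probability for a given $s$ is at most $2(eN/s)^{-2s}$. By (4.1), the sum over $s$ is at most $2/N$.

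*Condition* (c). Given $\hat c_j$, the events $|\langle\hat c_i,\hat c_j\rangle|<c\sqrt M$, $i\ne j$, are independent. For small $c$, each has probability at most $1/24$. Hoeffding's inequality and a union bound over $j$ give failure probability at most $KNe^{-cN}$.

*Condition* (i). For orthonormal $u,v$ and $0<a\le1$,
$$\mathbb P\big(|\langle\hat c_1,u\rangle|\le a,\ |\langle\hat c_1,v\rangle|\ge\tfrac12\big)\ge ca. \tag{4.2}$$
To see this, let $\xi_1,\dots,\xi_M$ be the coordinates of $g_1$ in an orthonormal basis beginning with $u,v$. The event in (4.2) occurs if $|\xi_1|\le a/2$, $\xi_2^2\ge1$ and $M/4\le\sum_{j\ge2}\xi_j^2\le3M$. The last two conditions are independent of the first, and their joint probability is bounded below uniformly in $M\ge2$.

Each set in (4.2) is a fixed Boolean combination of four half-spaces. By Sauer's lemma, these sets have at most $(e/\delta)^{8M}$ traces on $N$ points. Apply Lemma 2.5(ii) with $\varepsilon=c\delta^{1/3}/(2L)$. The failure probability is at most
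$$8(e/\delta)^{8M}\exp(-M\delta^{-1/3}/K)\le8(\delta/e)^M\le8/N$$
when $\delta\le1/\kappa$ and $\kappa$ is large. Taking $a=\tau/L$ gives (i).

*Condition* (ii). For $s\ge\kappa M$, Lemma 2.5(i) shows that a fixed set of size $s$ has the required property with probability at least $1-e^{-cs}$. Each half contains at least $N/(8s)$ disjoint sets of that size. So the total failure probability is at most $2Ne^{-cN/8}$.

*Condition* (iii). For $k=1$ this follows from (a). Otherwise $k\le M/50$, and there are at most $(50e/\delta)^{M/50}$ supports of size $k$. By Lemma 2.5(iii), we have $|\sum_ix_ig_i|\ge\delta^{1/12}\sqrt M\,|x|$ for all $k$-sparse $x$, except with probability
$$(50e/\delta)^{M/50}(2e\delta^{1/12})^{M/2}\le(\delta/e)^{M/50}\le N^{-1/50}.$$
Here we used $1/24-1/50>1/50$ and $\delta\le1/\kappa$.

With probability at least $1-1/N$, we also have $\max_i|g_i|^2\le K(M+\log N)\le KM\log(e/\delta)$. Passing from $g_i$ to $\hat c_i$ then costs a factor of at most $K\sqrt{\log(e/\delta)}\le K\delta^{-1/60}$. This gives (iii).

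The conclusion follows from Theorem 3.1. □

**4.2. Stability of soft thresholding.** Fix $0<r\le1/(2|C|^2)$; the experiments in [4] use the upper endpoint. The matrix $R=I-rC^tC$ is invertible. Hence $T_r$ is piecewise affine, and its derivatives are exactly the matrices $P_SR$.

For any norm, admissible or not, let $\mathcal L$ be the supremum of the operator norms of all finite products of these matrices, including the empty product. Equivalently, $\mathcal L$ is the supremum of the Lipschitz constants of the maps $x_1\mapsto x_n$ defined by the inexact iteration
$$x_{n+1}=(I+rB)^{-1}\big(x_n-r(Ax_n+b_n)\big),$$
over all $n$ and all error sequences $(b_n)$. Indeed, suitable errors realize any prescribed sequence of derivatives. Put
$$\Delta=\max_{|x|=1}\|x\|\Big/\min_{|x|=1}\|x\|.$$

**Theorem 4.2.** *Suppose that (3.11) holds for all admissible norms with $\|e_1\|=1$, as on the event of Theorem 4.1. Then every norm on $\mathbb R^N$ satisfies*
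$$\Delta/(2K^2)\le\mathcal L\le\Delta.$$
*In particular, if $T_r$ is nonexpansive in some norm, then $\Delta\le2K^2$ for that norm. For $\ell_p^N$, $1\le p\le\infty$,*
$$N^{|1/2-1/p|}/(2K^2)\le\mathcal L\le N^{|1/2-1/p|}.$$

Proof. All the products are Euclidean contractions, so $\mathcal L\le\Delta$.

Let $\mathcal S$ be the semigroup generated by $R$ and the $P_S$, and put $\|x\|'=\sup_{Q\in\mathcal S}\|Qx\|$. This is a norm in which $R$ and all $P_S$ are contractions. Hence $C^tC=(I-R)/r$ is accretive, and $\|\cdot\|'$ is admissible.

For $Q\in\mathcal S$, the matrix $QR$ is a product of derivatives of $T_r$, so $\|Rx\|'\le\mathcal L\|x\|$. Put $\nu=\|e_1\|'$. Since $|Rx|\ge|x|/2$, (3.11) gives
$$\|x\|\le\|x\|'\le K\nu|x|,\qquad\mathcal L\|x\|\ge\|Rx\|'\ge\nu|x|/(2K).$$
Thus $\Delta\le2K^2\mathcal L$. Finally, $\mathcal L=1$ if $T_r$ is nonexpansive, and $\Delta=N^{|1/2-1/p|}$ for $\ell_p^N$. □

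## 5. Examples

The following examples mark the limits of the results. We use the standard fact that $\ell_1^n$ and $\ell_\infty^n$ have Banach–Mazur distance $\sqrt n$ from Hilbert space.

**Example 5.1** (One measurement). Let $C=(1,\dots,1)$. Up to signs of coordinates, this is a Gaussian row with normalized entries. Let $\|x\|$ be the length of the smallest interval containing $0,x_1,\dots,x_N$.

Each $P_S$ is a contraction. The map $(I+rC^tC)^{-1}$ subtracts from every coordinate the same number, which lies between $0$ and the mean of $x$. That number belongs to the interval, so this map is also a contraction. The norm is therefore admissible.

Since $\|x\|_\infty\le\|x\|\le2\|x\|_\infty$, its distance from Hilbert space is at least $\sqrt N/2$. Thus $M\ge2$ cannot be dropped in Theorem 4.1, and absoluteness cannot be dropped in Theorem 3.2.

**Example 5.2** (Block matrices). Let $C=\operatorname{diag}(C_0,\dots,C_0)$ have $n$ blocks, and let $\|x\|=\sum_{l=1}^n|x^{(l)}|$ be the sum of the Euclidean norms of the corresponding blocks of $x$. This norm is absolute and admissible. The space contains $\ell_1^n$ isometrically, so its distance from Hilbert space is at least $\sqrt n$.

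For $C_0=(1,\dots,1)$ we have $n=M$, so the order $\sqrt M$ in Theorem 3.2 is optimal. In general, $C$ inherits the restricted isometry constants of $C_0$. Hence a restricted isometry property of fixed order does not by itself imply (3.11) with a uniform constant.

**Example 5.3** (Non-Hilbertian admissible norms exist). Let $N\ge2$ and $C\ne0$. Choose a Euclidean unit vector $w$ with no zero coordinates and $Cw\ne0$, and put
$$\|x\|=\max\{|x|,(1+\varepsilon)|\langle w,x\rangle|\}.$$
For small $\varepsilon>0$ we have $(1+\varepsilon)|P_Sw|\le1$ for all proper subsets $S$. So every $P_S$ is a contraction.

Where the second term attains the maximum, $x/|x|$ is close to $\pm w$, and $\langle Cx,Cw\rangle$ has the sign of $\langle w,x\rangle$. Elsewhere the norm is Euclidean. Thus every $x$ has a norming functional that is nonnegative on $C^tCx$, and the norm is admissible.

It agrees with $|\cdot|$ on an open set but not everywhere, so it does not come from an inner product. The equivalence in (3.11) therefore cannot be replaced by equality.
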